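# The Cube-Root Tâtonnement: What the Jacobian of Demand Is Worth in Markets with Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's process and its interior-point descendants adjust prices using the Jacobian of aggregate demand. We ask how many rounds this information saves. We study Fisher markets with $n$ goods in which the demand for each good is convex in the prices. This covers every mixture of Leontief, Cobb–Douglas and complementary CES players. Path following clears such a market in $O(\sqrt n\log(n/\epsilon))$ rounds. We give a second-order tâtonnement that needs $O(n^{1/3}\log(n/\epsilon))$ rounds, whatever the number of players, their budgets and their elasticities. A second process loses a factor $\log n$ and asks for only $O(\log(n/\epsilon))$ Jacobians. The exponent $1/3$ is optimal among deterministic processes that treat the goods symmetrically, even when they see derivatives of any fixed order. Without the Jacobian, every deterministic process needs $\Omega(n)$ rounds. For arbitrary randomized processes that see all derivatives, we prove a lower bound of $\Omega(n^{1/5}/\log n)$.

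## 1. Introduction

A Fisher market has $n\ge2$ divisible goods in unit supply, and finitely many players whose budgets $w_i$ sum to one. At prices $p>0$, player $i$ buys an affordable bundle that maximizes a concave utility, homogeneous of degree one. Let $\pi_i(p)$ be the utility attained and $x(p)$ the aggregate demand. Equilibrium prices minimize the convex potential of the dual Eisenberg–Gale program,

$$\varphi(p)=\langle\mathbf 1,p\rangle+f(p),\qquad f(p)=\sum_i w_i\log\pi_i(p),\qquad\nabla\varphi(p)=\mathbf 1-x(p).$$

We have $f(tp)=f(p)-\log t$ and $\langle p,x(p)\rangle=1$. For $\epsilon\in(0,1)$, an *$\epsilon$-equilibrium* is a vector $p>0$ with

$$\langle\mathbf 1,p\rangle=1,\qquad x(p)\le(1+\epsilon)\mathbf 1 .$$

The unsold goods are then worth at most $\epsilon$. A two-sided bound on excess demand would be too much to ask, since a Leontief equilibrium can leave free goods in surplus.

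### 1.1. Related work and motivation

The classical tâtonnement reacts to $x(p)$ alone. In complementary CES markets it converges linearly, at a rate that deteriorates as the elasticity of substitution tends to zero. For Leontief markets the guarantee is $O(1/\epsilon)$ rounds (Cheung et al. 2013, Goktas et al. 2023). Cutting-plane methods use the same information and take $O(n\log(n/\epsilon))$ rounds (Vaidya 1996). See Paes Leme and Wong (2020) for their use with aggregate demand.

Smale (1976) proposed using the Jacobian $\nabla x(p)$ as well. Saari and Simon (1978) showed that most of it is needed for convergence in general exchange economies. In a Fisher market convergence is possible without it, so its value must lie in speed.

Zhang, He, Jiang and Ye (2025) observed that the Jacobian of a CES market can be assembled from the players' bids, and built decentralized interior-point methods on this fact. For their barrier method, LogBar, they state a bound of $O(\sqrt n\log(1/\epsilon))$ iterations. Their other method converges superlinearly, with a constant that depends on the smallest budgets and spending shares. The factor $\sqrt n$ is the usual one for path following (Renegar 1988, Nesterov and Nemirovskii 1994). Among high-accuracy bounds that are uniform over complementary CES markets, we know of none better.

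This leads to our question. *If the auctioneer sees aggregate demand and its Jacobian, is $\sqrt n$ the right number of rounds?*

Lower bounds for general second-order optimization (Arjevani et al. 2019) do not answer it, because market potentials form a much narrower class. Fast centralized algorithms, such as that of Jiang et al. (2026) for linear markets, read the utilities and so address a different problem.

### 1.2. Contributions

We work with markets whose aggregate demand is convex in the prices. The table gives the number of rounds at accuracy $\epsilon=n^{-7}$, up to logarithmic factors. A deterministic process is called *neutral* if it ignores the labels of the goods.

| Information and type of process | Upper bound | Lower bound |
|---|---|---|
| Demand only, deterministic | $n$ (cutting planes) | $n$ (Proposition 5.1) |
| Jacobian, neutral | $n^{1/3}$ (Theorem 4.1) | $n^{1/3}$ (Theorem 5.1) |
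| $O(\log n)$ Jacobians in total, neutral | $n^{1/3}$ (Theorem 4.2) | $n^{1/3}$ |
| Any fixed higher order, neutral | $n^{1/3}$ | $n^{1/3}$ |
| All derivatives, arbitrary and randomized | $n^{1/3}$ | $n^{1/5}$ (Theorem 5.2) |

Thus a logarithmic number of Jacobians lowers the exponent from $1$ to $1/3$. For a neutral process, further Jacobians and higher derivatives lower it no more. The first four lower bounds hold already for Leontief markets. The gap in the last row remains open.

Our first process uses the market's own potential, magnified around the current prices, as a mirror map. The higher-order lower bounds hide a path in a layered market whose goods cannot be told apart until their prices have been raised.

Several ingredients are borrowed.

- Convexity of demand is the negative curvature property of barrier theory (Nesterov and Todd 1997, Güler 1997, Nesterov and Tunçel 2016).
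- Our trial step follows the pattern of acceleration with a ball oracle (Carmon et al. 2020). The balance that produces $1/3$ resembles width reduction (Christiano et al. 2011).
- We average trial points as in the accuracy certificates of Nemirovski et al. (2010).
- The second process uses the movement bound for Steiner points of Bubeck et al. (2020). It exploits Euclidean regularity over a simplex, a nondual setting of the kind raised by Guzmán (2015) and studied by Bullins et al. (2026). Our contribution there is the reduction of the market problem to that setting.

### 1.3. Organization

Section 2 describes the model and both processes. Section 3 develops the consequences of convex demand. Section 4 gives the convergence analysis, Section 5 the lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries and Overview of the Approaches

Vector inequalities and $p^{-1}$ are coordinatewise. We write $P=\operatorname{diag}(p)$ and $\varphi^*=\inf_{p>0}\varphi(p)$.

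### 2.1. Price processes and convex demand

In each round, a *process of order $k$* posts one vector $p>0$ and learns $\nabla\varphi(p),\dots,\nabla^k\varphi(p)$. It may use the entire history, and it succeeds when it posts an $\epsilon$-equilibrium. Order one is tâtonnement with memory, and order two is Smale's information. Only aggregates are observed. This restriction is needed for the question to make sense, since one individual bid identifies a CES player whose exponent is known.

A deterministic process is *neutral* if permuting the goods in the history permutes the next price vector in the same way. Tâtonnement with a common step size, Newton's method and LogBar are all neutral when started from uniform prices.

**Assumption 1 (Convex demand).** Each $x_j$ is twice continuously differentiable and convex on $\{p>0\}$.

**Example 1.** A CES player with elasticity $\sigma\in[0,1]$ has demand

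$$x_{ij}(p)=\frac{w_i\,a_{ij}\,p_j^{-\sigma}}{\sum_k a_{ik}\,p_k^{1-\sigma}},\qquad a_i\ge0 .$$

The denominator is concave, so $x_{ij}$ is either zero or log-convex. The endpoints $\sigma=0$ and $\sigma=1$ are the Leontief and Cobb–Douglas players. Assumption 1 therefore holds for any mixture of such players. This includes the family $\mathcal A^{k,r}$ of Zhang et al. (2025) with $r<0$.

### 2.2. Phases and trials

Like LogBar, we use the barrier model $\varphi_\mu(p)=\varphi(p)-\mu\sum_j\log p_j$. When $\mu$ is fixed we write

$$F=\varphi_\mu,\qquad H(q)=\nabla^2F(q),\qquad\langle a,b\rangle_q=\langle H(q)a,b\rangle .$$

The associated norm is $\|\cdot\|_q$ and its dual is $\|\cdot\|_q^*$.

**Outer loop.** Start from $\mu=1$ and $p=2\cdot\mathbf 1$. While $\mu>\epsilon^2/(18n^2)$, halve $\mu$ and replace $p$ by the output of a phase started at $p_0=p$. Finally post

$$\frac{p/\langle\mathbf 1,p\rangle+\beta\mathbf 1}{1+n\beta},\qquad\beta=\frac{\epsilon}{3n}.\tag{2.1}$$

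**A phase.** Set

$$\Delta=n\mu,\qquad\alpha=n^{-1/3},\qquad R=\frac{n^{2/3}\sqrt\mu}{50},\qquad\mathcal Q=\{u:u\ge p_0/8\}.$$

The phase maintains an incumbent $y$, a center $c\in\mathcal Q$, and a reference price $q$ at which the Jacobian has been observed. Initially $y=q=p_0$. With $\mathcal B=\{u\in\mathcal Q:\|u-c\|_q\le R\}$, it repeats the following *trial*.

1. Post $(1-\alpha)y+\alpha c$, and let $g$ be the gradient of $F$ there. Let $\tilde c$ minimize $\langle g,\cdot\rangle$ over $\mathcal B$, taking the minimizer nearest to $c$.
2. Post $\tilde p=(1-\alpha)y+\alpha\tilde c$, and let $\tilde g=\nabla F(\tilde p)$.
3. If $\langle\tilde g,y-\tilde c\rangle\ge\Delta/4$, *accept* and set $y\leftarrow\tilde p$. Otherwise record the *cut*
$$\ell(u)=\langle\tilde g,\tilde p-u\rangle-\Delta/2 .$$

After each cut, a centering rule either updates $(c,q)$ or stops with probability weights $\lambda_t$ on the recorded cuts $\ell_t$. When it stops, the phase outputs $\sum_t\lambda_t\tilde p_t$.

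### 2.3. The two processes

The processes differ only in the centering rule. The first moves the reference price by short Newton steps and reads the center off by extrapolation.

> **Second-order Tâtonnement 1 (Zoom).** Put $\theta=n^{-2/3}$, $\rho=\theta R=\sqrt\mu/50$ and $T(u)=(1-\theta)p_0+\theta u$. Start with $c=q=p_0$ and $s=\nabla F(p_0)$. Given a cut $\ell$:
>
> 1. If $\ell<0$ on $\mathcal Q$, stop with all weight on this cut.
> 2. Let $\hat c$ minimize $\frac12\|u-c\|_q^2$ over $\{u\in\mathcal Q:\ell(u)\ge0\}$, and let $\kappa$ be the least Lagrange multiplier of the constraint $\ell\ge0$. Put $e=(\hat c-c)/\|\hat c-c\|_q$. Give the cut the weight $\gamma=\kappa/\|\hat c-c\|_q$.
> 3. Put $r=\nabla F(q)-s$. Let $q_+$ be the $\|\cdot\|_q$-projection of $q+\rho e-H(q)^{-1}r$ onto $T(\mathcal Q)$.
> 4. Set $s\leftarrow\nabla F(q)+H(q)(q_+-q)$, $q\leftarrow q_+$ and $c\leftarrow T^{-1}(q)$. Post $q$.
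>
> After $N=\lceil21\theta\Delta/\rho^2\rceil+1$ cuts, stop with the normalized weights $\gamma_t$.

The exponent arises as follows. There are $O(1/\alpha)$ acceptances, and a trial can explore a radius $R\approx\sqrt{\Delta/\alpha}$. A Newton step is reliable up to radius about $\sqrt\mu$, so we choose $\theta\approx\sqrt\mu/R\approx\sqrt{\alpha/n}$. After the contraction $T$, the target is at Bregman distance $O(\theta\Delta)$, and each cut removes about $\mu$ of this distance. The total number of trials is of order

$$1/\alpha+\sqrt{\alpha n}.$$

Constant $\alpha$ gives the familiar $\sqrt n$, and the best choice gives $n^{1/3}$.

The second process never moves its reference price. The *Steiner point* of a nonempty compact convex set $\mathcal C$ is $\mathbb E\,\arg\max_{u\in\mathcal C}\langle\xi,u\rangle_{p_0}$, where $\xi$ is standard Gaussian for the inner product $\langle\cdot,\cdot\rangle_{p_0}$.

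> **Second-order Tâtonnement 2 (Lazy).** Keep $q=p_0$. Put $w(v)=H(p_0)v+\mathbf 1-2x(p_0)$ and
> $$\mathcal S=\{v:w(v)\ge0,\ \langle p_0,w(v)\rangle\le5\Delta\},\qquad\mathcal C_0=\mathcal Q\cap\left(\tfrac18p_0+\tfrac78\mathcal S\right).$$
> After $t$ cuts, let $\mathcal C_t=\{u\in\mathcal C_0:\ell_1(u),\dots,\ell_t(u)\ge0\}$. If $\mathcal C_t$ is nonempty, take $c$ to be its Steiner point. Otherwise stop with the probability vector $\lambda$ of least Euclidean norm such that $\sum_i\lambda_i\ell_i\le0$ on $\mathcal C_0$.

## 3. Convex Demand and a Wide Neighborhood of the Central Path

Assumption 1 is in force in Sections 3 and 4. Its main consequence is that raising prices, by any amount, cannot increase the Hessian.

**Lemma 3.1 (Calculus).** Let $p,q>0$.

- (a) If $p\ge tq$ for some $t>0$, then $H(p)\preceq t^{-2}H(q)$.
- (b) For every $h$ and $j$, $|h_j|\le q_j\|h\|_q/\sqrt\mu$.
- (c) For every $u\ge0$, the function $p\mapsto\langle\nabla F(p),p-u\rangle$ is convex.
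- (d) If $p\ge q$, then $x(p)\le x(q)$.

Our iterates need not be close to the central path. We compare them instead with the prices that create no excess demand and leave little value unsold:

$$\mathcal E_\mu=\{v>0:x(v)\le\mathbf 1,\ \langle\mathbf 1,v\rangle\le1+n\mu\},\qquad G_\mu(p)=\sup_{v\in\mathcal E_\mu}\langle\nabla\varphi_\mu(p),p-v\rangle .$$

**Lemma 3.2 (The neighborhood).**

- (a) The minimizer $p_\mu$ of $\varphi_\mu$ exists and lies in $\mathcal E_\mu$. Every $v\in\mathcal E_\mu$ satisfies $\varphi(v)\le\varphi^*+n\mu$.
- (b) $G_1(2\cdot\mathbf 1)\le n$, and $G_{\mu/2}(p)\le G_\mu(p)+n\mu/2$.
- (c) If $G_\mu(p)\le n\mu$ and $\mu\le\epsilon^2/(18n^2)$, then (2.1) is an $\epsilon$-equilibrium.

A phase must therefore turn $G_\mu\le3\Delta$ into $G_\mu\le\Delta$. Define the set of targets $\mathcal U=\frac18p_0+\frac78\mathcal E_\mu\subseteq\mathcal Q$ and the Bregman distance

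$$D(u,q)=F(u)-F(q)-\langle\nabla F(q),u-q\rangle .$$

**Lemma 3.3 (Targets of a phase).** Suppose $G_\mu(p_0)\le3\Delta$.

- (a) $F(p_0)-\min F\le3\Delta$.
- (b) If probability weights $\lambda_t$ satisfy $\sum_t\lambda_t\ell_t\le0$ on $\mathcal U$, then $G_\mu(\sum_t\lambda_t\tilde p_t)\le\Delta$.
- (c) $D(u,p_0)\le7\Delta$ for all $u\in\mathcal U$.
- (d) $\mathcal E_\mu\subseteq\mathcal S$. The set $\mathcal S$ is a simplex, and one of its vertices is within $\|\cdot\|_{p_0}$-distance $5\Delta/\sqrt\mu$ of all the others.

Part (d) shows what a single Jacobian provides. Its $n$ rows give $n$ valid linear inequalities at once.

## 4. Convergence Analysis of the Second-Order Tâtonnement Processes

In the following lemmas we assume $G_\mu(p_0)\le3\Delta$. Each trial either lowers $F$ or cuts away the whole region $\mathcal B$.

**Lemma 4.1 (Trials).** Under either rule, a phase has at most $12n^{1/3}$ acceptances. Every cut is negative on the set $\mathcal B$ of its trial.

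It remains to count the cuts.

**Lemma 4.2 (Zoom).** The first rule stops after $O(n^{1/3})$ cuts, with $\sum_t\lambda_t\ell_t\le0$ on $\mathcal U$.

**Theorem 4.1 (Convergence rate of Zoom).** Under Assumption 1, Second-order Tâtonnement 1 is neutral and posts an $\epsilon$-equilibrium within $O(n^{1/3}\log(n/\epsilon))$ rounds. The implied constant is absolute.

**Lemma 4.3 (Lazy).** The second rule stops after $O(n^{1/3}\log n)$ cuts, with $\sum_t\lambda_t\ell_t\le0$ on $\mathcal U$.

**Theorem 4.2 (Convergence rate of Lazy).** Under Assumption 1, Second-order Tâtonnement 2 is neutral and posts an $\epsilon$-equilibrium within $O(n^{1/3}\log n\,\log(n/\epsilon))$ rounds. It uses the Jacobian in only $O(\log(n/\epsilon))$ of them. The implied constants are absolute.

**Remark 1.** These are bounds on rounds of interaction with the market. Between rounds, Zoom solves explicit convex quadratic problems in $n$ variables with bound constraints, which is more work than one linear system. We claim no improvement in the number of linear systems needed by interior-point methods.

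**Remark 2.** The proofs use only that $f$ is convex and logarithmically homogeneous, and that $-\nabla f$ is nonnegative and satisfies Assumption 1. They therefore apply to maximum-likelihood mixture weights, where $f$ is a Leontief potential. They also apply to D-optimal design in $\mathbb R^d$, where $f(p)=-\frac1d\log\det\sum_jp_ja_ja_j^\top$.

## 5. Lower Bounds

Throughout this section $\epsilon=n^{-7}$. The first statement adapts the classical resisting oracle (Nemirovski and Yudin 1983, Nesterov 2004) and serves as the baseline.

**Proposition 5.1 (No Jacobian).** Let $n\ge3$. For every deterministic process of order one, there is a Leontief market in which none of its first $\lfloor(n-1)/2\rfloor$ prices is an $\epsilon$-equilibrium.

That construction hides a nearly quadratic function, which a Jacobian would expose. The next two results need a different one.

**Theorem 5.1 (Optimality of the cube root).** Fix $k\ge2$. For all large $n$ there is a Leontief market with $n$ goods in which every neutral process of order $k$ needs $\Omega_k(n^{1/3}/\log n)$ rounds.

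**Theorem 5.2 (Arbitrary processes).** Consider any randomized process that learns all derivatives of $\varphi$ at each posted price. For all large $n$ there is a market with $n$ goods and smooth convex demand in which, with probability at least $9/10$, it needs $\Omega(n^{1/5}/\log n)$ rounds.

In both markets the goods form $L$ layers. Players with large budgets force the prices to form a flow through a layered de Bruijn graph. Concentrating price on a good has a quadratic cost, except along one hidden path, where the cost is only linear. An approximate equilibrium must follow that path to its end. Goods on and off the path have matching derivatives until their prices are singled out, so each round uncovers only $O(\log n)$ layers.

## 6. Conclusion

In Fisher markets with convex demand, the Jacobian reduces the number of rounds from about $n$ to about $n^{1/3}$, and logarithmically many Jacobians give the whole reduction. Among neutral processes this exponent cannot be improved.

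Three questions remain. First, a process that breaks symmetry can probe many goods at random, and we do not know its best exponent within $[1/5,1/3]$. Second, our upper bounds do not cover markets that mix nearly Leontief players with substitutes, since demand then need not be convex. Third, the constants in our schedules are conservative and we report no experiments, so the practical value of adaptive versions is untested.

## Appendix A. Analysis of Convex Demand

### A.1. Proof of Lemma 3.1

(a) We have $\partial_jF=1-x_j-\mu/p_j$, which is concave. By symmetry of third derivatives,

$$\partial_j\langle H(p)h,h\rangle=\nabla^2(\partial_jF)(p)[h,h]\le0 .$$

So $H$ is nonincreasing in every price. It is also homogeneous of degree $-2$, and hence $H(p)\preceq H(tq)=t^{-2}H(q)$.

(b) Since $\varphi$ is convex, $H(q)\succeq\mu\operatorname{diag}(q)^{-2}$.

(c) By $\langle p,x(p)\rangle=1$,

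$$\langle\nabla F(p),p-u\rangle=\langle\mathbf 1,p-u\rangle-1-n\mu+\langle x(p)+\mu p^{-1},u\rangle ,\tag{A.1}$$

and the right side is convex in $p$.

(d) The function $t\mapsto x_j(q+t(p-q))$ is convex on $[0,\infty)$ and bounded above by $1/q_j$. It is therefore nonincreasing. ∎

### A.2. Proof of Lemma 3.2

(a) Since $f$ is nonincreasing, $f(p)\ge f(\mathbf 1)-\log\|p\|_\infty$. Thus $\varphi^*$ is finite, and $\varphi_\mu$ tends to infinity both at the boundary of the orthant and at infinity. Its minimizer satisfies $\mathbf 1-x(p_\mu)=\mu p_\mu^{-1}$. Taking the inner product with $p_\mu$ gives $\langle\mathbf 1,p_\mu\rangle=1+n\mu$, so $p_\mu\in\mathcal E_\mu$.

For $v\in\mathcal E_\mu$ we have $\nabla\varphi(v)\ge0$. Hence for all $p>0$,

$$\varphi(v)-\varphi(p)\le\langle\nabla\varphi(v),v-p\rangle\le\langle\nabla\varphi(v),v\rangle=\langle\mathbf 1,v\rangle-1\le n\mu .$$

(b) At $p=2\cdot\mathbf 1$ we have $x_j\le1/2$, so $\nabla\varphi_1(p)\ge0$ and $G_1(p)\le\langle\nabla\varphi_1(p),p\rangle=n-1$. The second claim follows from $\mathcal E_{\mu/2}\subseteq\mathcal E_\mu$, from $\nabla\varphi_{\mu/2}=\nabla\varphi_\mu+\frac\mu2p^{-1}$, and from $\langle p^{-1},p-v\rangle\le n$.

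(c) For $v\in\mathcal E_\mu$,

$$\varphi(p)-\varphi(v)\le\langle\nabla\varphi(p),p-v\rangle\le G_\mu(p)+n\mu\le2n\mu .$$

Taking $v=p_\nu$ with $\nu\downarrow0$ gives $\varphi(p)\le\varphi^*+2n\mu$. The same bound holds for $\hat p=p/\langle\mathbf 1,p\rangle$, which minimizes $\varphi$ on the ray through $p$. Let $e_j$ be the $j$th unit vector. By convexity,

$$\beta\big(x_j(\hat p+\beta e_j)-1\big)\le\varphi(\hat p)-\varphi(\hat p+\beta e_j)\le2n\mu .$$

Lemma 3.1(d) now gives $x_j(\hat p+\beta\mathbf 1)\le1+2n\mu/\beta\le1+\epsilon/3$. By homogeneity, each demand at (2.1) is at most $(1+\epsilon/3)^2\le1+\epsilon$. ∎

### A.3. Proof of Lemma 3.3

(a) Since $p_\mu\in\mathcal E_\mu$, we have $F(p_0)-F(p_\mu)\le\langle\nabla F(p_0),p_0-p_\mu\rangle\le3\Delta$.

For the remaining parts fix $v\in\mathcal E_\mu$ and put $u=\frac18p_0+\frac78v$.

(b) Let $\bar p=\sum_t\lambda_t\tilde p_t$. By Lemma 3.1(c),

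$$\langle\nabla F(\bar p),\bar p-u\rangle\le\sum_t\lambda_t\big(\ell_t(u)+\Delta/2\big)\le\Delta/2 .$$

By (a), $\langle\nabla F(\bar p),\bar p-p_0\rangle\ge F(\bar p)-F(p_0)\ge-3\Delta$. Therefore $\frac78\langle\nabla F(\bar p),\bar p-v\rangle\le\frac12\Delta+\frac38\Delta$, as required.

(c) Write

$$D(u,p_0)=[\varphi(u)-\varphi(p_0)]+\mu\sum_j\log\frac{p_{0j}}{u_j}+\langle\nabla F(p_0),p_0-u\rangle .$$

The first term is at most $\Delta$, by convexity and Lemma 3.2(a). The second is at most $\Delta\log8$, and the third is at most $3\Delta$.

(d) Euler's identity gives $\nabla x(p_0)p_0=-x(p_0)$. Convexity of demand then yields

$$\mathbf 1\ge x(v)\ge2x(p_0)+\nabla x(p_0)v .$$

Since $H(p_0)=-\nabla x(p_0)+\mu P_0^{-2}$, it follows that $w(v)\ge0$. Next, $H(p_0)p_0=x(p_0)+\mu p_0^{-1}$, so (A.1) gives

$$\langle p_0,w(v)\rangle=\langle\nabla F(p_0),p_0-v\rangle+\langle\mathbf 1,v\rangle-1+\Delta\le5\Delta .$$

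The vertices of $\mathcal S$ are the zero $v^0$ of $w$ and the points $v^0+5\Delta H(p_0)^{-1}e_j/p_{0j}$. The distance bound follows from $H(p_0)^{-1}\preceq P_0^2/\mu$. ∎

## Appendix B. Detailed Convergence Analysis

### B.1. Proof of Lemma 4.1

An acceptance gives

$$F(y)-F(\tilde p)\ge\langle\tilde g,y-\tilde p\rangle=\alpha\langle\tilde g,y-\tilde c\rangle\ge\alpha\Delta/4 .$$

By Lemma 3.3(a), there are at most $12/\alpha$ acceptances. The incumbent stays in $\mathcal Q$ by convexity.

We claim that

$$(1-\alpha)y+\alpha u\ge q/16\qquad\text{for all }u\in\mathcal B.\tag{B.1}$$

For Lazy this is clear, since $q=p_0$. For Zoom, $q=T(c)$ gives $\|T(u)-q\|_q\le\rho$, so $T(u)\ge q/2$ by Lemma 3.1(b). Since $y,u\ge p_0/8$ and $\theta\le\alpha$,

$$(1-\alpha)y+\alpha u\ge\left(1-\frac\theta8\right)\frac{p_0}8+\frac\theta8u\ge\frac{T(u)}8 .$$

This proves (B.1).

By Lemma 3.1(a), $H\preceq256H(q)$ on the segment between the two prices posted in the trial. Hence $\|\tilde g-g\|_q^*\le256\alpha R$. For $u\in\mathcal B$, the choice of $\tilde c$ gives

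$$\langle\tilde g,\tilde c-u\rangle\le\langle\tilde g-g,\tilde c-u\rangle\le512\alpha R^2=\tfrac{512}{2500}\Delta<\Delta/4 .$$

If the trial is not accepted, then

$$\ell(u)=(1-\alpha)\langle\tilde g,y-\tilde c\rangle+\langle\tilde g,\tilde c-u\rangle-\Delta/2<0 .\qquad∎$$

### B.2. Proof of Lemma 4.2

We have $\theta\Delta/\rho^2=2500\,n^{1/3}$, so $N=O(n^{1/3})$. If the rule stops in its first step, the claim holds because $\mathcal U\subseteq\mathcal Q$. Suppose it does not. Fix $u\in\mathcal U$ and put $u'=T(u)$.

*Step 1: the cut.* By Lemma 4.1, $\|\hat c-c\|_q>R$. The constraints defining $\hat c$ are affine, so multipliers exist. Moreover $\kappa>0$, since otherwise $\hat c=c$. The optimality conditions give $\langle\hat c-c,u-\hat c\rangle_q\ge\kappa\ell(u)$, and hence $\langle e,u-c\rangle_q\ge R+\gamma\ell(u)$. Multiplying by $\theta$,

$$\langle e,u'-q\rangle_q\ge\rho+\theta\gamma\ell(u).\tag{B.2}$$

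*Step 2: the residual.* If $\|h\|_q\le1.1\rho$, then $|h_j|\le0.022\,q_j$ for all $j$, and Lemma 3.1(a) gives

$$0.95\,H(q)\preceq H(q+h)\preceq1.05\,H(q).\tag{B.3}$$

We show by induction that $\|r\|_q^*\le\rho/10$. Initially $r=0$. Let $d=q_+-q$. Since $q\in T(\mathcal Q)$ and projections are nonexpansive, $\|d\|_q\le1.1\rho$. The next residual is

$$r_+=\int_0^1[H(q+td)-H(q)]\,d\;\mathrm dt .$$

By (B.3), $\|r_+\|_{q_+}^*\le0.055\rho/\sqrt{0.95}\le\rho/10$.

*Step 3: the potential.* Define

$$V=F(u')-F(q)-\langle s,u'-q\rangle=D(u',q)+\langle r,u'-q\rangle .$$

Initially $V=D(T(u),p_0)\le\theta D(u,p_0)\le7\theta\Delta$, by convexity of $D(\cdot,p_0)$ and Lemma 3.3(c).

At all times $V\ge-\rho^2/10$. To see this, view $V$ as a convex function of $u'$ that vanishes at $q$. On the ball $\|u'-q\|_q\le\rho$ it is at least $-\rho^2/10$. On the boundary of that ball it is at least $(0.475-0.1)\rho^2>0$, by (B.3). By convexity it is positive outside the ball.

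*Step 4: the decrease.* Since $s_+-s=r+H(q)d$,

$$V-V_+=D(q_+,q)+\langle r,d\rangle+\langle r+H(q)d,\,u'-q_+\rangle .$$

Because $u'\in T(\mathcal Q)$, the projection inequality and (B.2) give

$$\langle r+H(q)d,\,u'-q_+\rangle\ge\rho\langle e,u'-q_+\rangle_q\ge\rho^2+\rho\theta\gamma\ell(u)-\rho\|d\|_q .$$

By (B.3), $D(q_+,q)\ge0.475\|d\|_q^2$. Therefore

$$V-V_+\ge0.475\|d\|_q^2-1.1\rho\|d\|_q+\rho^2+\rho\theta\gamma\ell(u)\ge\frac{\rho^2}3+\rho\theta\gamma\ell(u).$$

Summing over the $N$ cuts,

$$\rho\theta\sum_t\gamma_t\ell_t(u)\le7\theta\Delta+\frac{\rho^2}{10}-\frac{N\rho^2}3\le0 .$$

The weights do not depend on $u$, which completes the proof. ∎

### B.3. Proof of Lemma 4.3

By Lemma 3.3(d), $\mathcal U\subseteq\mathcal C_0$. When $\mathcal C_t$ is empty, $\max_{u\in\mathcal C_0}\min_{i\le t}\ell_i(u)<0$, and the minimax theorem supplies the required weights. It remains to count the cuts.

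Use orthonormal coordinates for $\langle\cdot,\cdot\rangle_{p_0}$. For nonempty $\mathcal C_t$, let $h_t$ be its support function and put $\omega_t=\mathbb E\,h_t(\xi)\ge0$. Gaussian integration by parts shows that the Steiner point is $c_t=\mathbb E[\xi\,h_t(\xi)]$. By Lemma 3.3(d) and the standard bound on a maximum of Gaussians,

$$\operatorname{diam}\mathcal C_0\le10n\sqrt\mu,\qquad\omega_0\le5n\sqrt{2\mu\log(n+1)} .$$

Suppose $\mathcal C_{t+1}$ is nonempty. Then $c_{t+1}\in\mathcal C_{t+1}$, so $\|c_t-c_{t+1}\|>R$ by Lemma 4.1. Let $e$ be the unit vector along $c_t-c_{t+1}$, and let $\psi=h_t-h_{t+1}$. We have $0\le\psi(\xi)\le10n\sqrt\mu\,\|\xi\|$.

Put $\Lambda=2\sqrt{\log(1000n)}$. Using the Cauchy–Schwarz inequality and $\mathbb E(\langle e,\xi\rangle-\Lambda)_+^2\le\exp(-\Lambda^2/2)$,

$$R<\mathbb E[\langle e,\xi\rangle\psi(\xi)]\le\Lambda\,\mathbb E\psi+10n^{3/2}\sqrt\mu\,\exp(-\Lambda^2/4)\le\Lambda(\omega_t-\omega_{t+1})+\frac R2 .$$

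So there are at most $1+2\Lambda\omega_0/R=O(n^{1/3}\log n)$ cuts. ∎

### B.4. Proofs of Theorems 4.1 and 4.2

By Lemmas 3.2(b), 3.3(b), 4.2 and 4.3, every phase starts with $G_\mu\le3\Delta$ and ends with $G_\mu\le\Delta$. There are $O(\log(n/\epsilon))$ phases, and Lemma 3.2(c) applies after the last.

A phase uses one round at $p_0$ and at most three rounds per trial. Lemmas 4.1–4.3 bound the number of trials. Lazy needs the Jacobian only at $p_0$. Finally, the starting price is uniform, and every later choice is uniquely determined by a rule that commutes with permutations of the goods. Both processes are therefore neutral. ∎

## Appendix C. Proofs of the Lower Bounds

If $p$ is an $\epsilon$-equilibrium and $p'>0$ satisfies $\langle\mathbf 1,p'\rangle=1$, then

$$\varphi(p)-\varphi(p')\le\langle x(p),p'\rangle-1\le\epsilon.\tag{C.1}$$

A Leontief player with bundle $a\ge0$ and budget $w$ contributes $-w\log\langle a,p\rangle$ to $f$. For $\|h\|_\infty\le1$, an *$h$-pair* consists of two such players with bundles $\mathbf 1\pm h$ and the same budget $w$. On the unit simplex the pair contributes

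$$-w\log\big(1-\langle h,p\rangle^2\big)\ge w\langle h,p\rangle^2 .$$

At any $p>0$ with $\langle h,p\rangle=0$, its demand is $2w\mathbf 1/\langle\mathbf 1,p\rangle$, whatever $h$ is.

### C.1. Proof of Proposition 5.1

Let $L=\lfloor(n-1)/2\rfloor$ and $\delta=n^{-2}$. For orthonormal vectors $v_1,\dots,v_L\perp\mathbf 1$, take the pairs

$$h_0=\tfrac12(\delta\mathbf 1-v_1),\qquad h_i=\tfrac12(v_i-v_{i+1})\quad(1\le i<L),$$

with all budgets $1/(2L)$. The point $\mathbf 1/n+\delta\sum_iv_i$ is positive, lies in the simplex, and is orthogonal to every $h_i$.

If a point $p$ of the simplex is orthogonal to $v_L$, then $\sum_i\langle h_i,p\rangle=\delta/2$. Its potential is then larger by at least $\delta^2/(8L^2)>n^{-7}$. By (C.1), it is not an $\epsilon$-equilibrium.

When the process posts $p^t$, $t\le L$, choose $v_t$ orthogonal to $\mathbf 1,p^1,\dots,p^t,v_1,\dots,v_{t-1}$. This is possible because $2t<n$. Every $h_i$ with $i\ge t$ will be orthogonal to $p^t$, so $x(p^t)$ is determined by $v_1,\dots,v_t$ and can be reported at once. All of $p^1,\dots,p^L$ are orthogonal to $v_L$. ∎

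### C.2. The layered market

Let $b=2^r$. The goods are the pairs $(t,a)$ with $1\le t\le L$ and $a\in\{0,1\}^r$. If $Lb<n$, add goods that nobody wants. Dropping them from an $\epsilon$-equilibrium and renormalizing only lowers demand, so we may ignore them. Write $P_t=\sum_ap_{t,a}$ for the price of a layer and $s_{t,a}=p_{t,a}/P_t$ for the *share* of a good.

Fix a string $\omega\in\{0,1\}^{L+r-1}$ whose first $r$ bits are zero, and put $a_t=\omega_t\cdots\omega_{t+r-1}$. The goods $(t,a_t)$ are *soft*, and all others are *stiff*. To each good we attach players of total budget $B$ who contribute

$$-B\log P_t+\phi(s_{t,a})\tag{C.2}$$

to $f$. Here $\phi$ is $\phi_{\rm soft}$ or $\phi_{\rm stiff}$, according to the type of the good. These functions are constructed in C.3 and C.4. They are continuous on $[0,1]$ and satisfy, for some $C\ge1$ and $K\ge80C^2L^2$,

$$|\phi_{\rm soft}(s)|\le CK\left(s+\frac1b\right),\qquad\phi_{\rm stiff}(0)\le\frac{CK}b,\qquad\phi_{\rm stiff}(s)\ge\frac{K^2s^2}C-CK\left(s+\frac1b\right).\tag{C.3}$$

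We also add an $h$-pair, with budget $W=5\cdot10^4\,CKnL^3$ per player, for each of the linear forms

$$p_{1,a}\quad(a\ne0),\qquad p_{t,0e}+p_{t,1e}-p_{t+1,e0}-p_{t+1,e1}\quad(t<L,\ e\in\{0,1\}^{r-1}).$$

There are at most $n$ such forms. Finally, divide all budgets by their total $Z\le n(B+2W)$.

**Lemma C.1.** If $\epsilon\le1/Z$, then every $\epsilon$-equilibrium has $s_{L,a_L}>1/2$.

*Proof.* On the simplex, $Z\varphi$ differs by a constant from

$$\Phi(p)=-bB\sum_t\log(LP_t)+\sum_{t,a}\phi(s_{t,a})-W\sum_h\log\big(1-\langle h,p\rangle^2\big).$$

Let $\hat p$ put price $1/L$ on each soft good and zero elsewhere. All the forms vanish at $\hat p$, so $\Phi(\hat p)\le2CKL$ by (C.3). By (C.1) and continuity, an $\epsilon$-equilibrium $p$ has $\Phi(p)\le2CKL+1$.

The first term of $\Phi(p)$ is nonnegative by Jensen's inequality. Using (C.3) again,

$$\frac{K^2}C\sum_{\rm stiff}s_{t,a}^2+W\sum_h\langle h,p\rangle^2\le4CKL+1\le5CKL .$$

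Let $a_t'$ be $a_t$ with its last bit flipped. The good $(t,a_t')$ is stiff, so the Cauchy–Schwarz inequality gives

$$\sum_ts_{t,a_t'}\le\frac14,\qquad\sum_h|\langle h,p\rangle|\le\frac{0.01}L .$$

The forms between layers $t$ and $t+1$ sum to $P_t-P_{t+1}$. Hence $|P_t-1/L|\le0.01/L$ for all $t$.

The form $h$ that links $(t,a_t)$ to the next layer gives

$$p_{t+1,a_{t+1}}\ge p_{t,a_t}-p_{t+1,a'_{t+1}}-|\langle h,p\rangle| .$$

Summing these inequalities and using the forms of layer 1,

$$p_{L,a_L}\ge P_1-\frac{0.01}L-\frac{1.01}{4L}>\frac{0.7}L>\frac{P_L}2 .\qquad∎$$

Below, $M_j$ denotes the market obtained by making every good in the layers $t>j$ stiff. It depends only on $\omega_1,\dots,\omega_{j+r-1}$.

### C.3. Proof of Theorem 5.1

*The players.* For $\lambda\in[-1/b,1/2]$, the linear form $(1-\lambda)P_t+\lambda b\,p_{t,a}$ has nonnegative coefficients. It therefore defines a Leontief player, who contributes

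$$-\log P_t-\log\big(1+\lambda(bs_{t,a}-1)\big)$$

per unit of budget. Put $\lambda_i=i/(2k)$ for $1\le i\le k$, and solve the Vandermonde system

$$\sum_{i=1}^kc_i\lambda_i^j=\frac{b^2}2\big(b^{-j}+(-b)^{-j}\big),\qquad j=1,\dots,k .$$

The right sides lie in $[0,1]$. Hence $|c_i|\le1/\eta$ for some $\eta\in(0,1]$ that depends only on $k$.

A soft good receives the players $\lambda_i$, each with budget $1$. A stiff good receives the players $\lambda_i$ with budgets $1-\eta c_i$, and the players $\pm1/b$ with budget $\eta b^2/2$ each. In both cases a player with $\lambda=0$ brings the total budget to $B=2k+b^2$.

The budget-weighted moments of $\lambda$ of orders $1,\dots,k$ agree for the two types. Thus $\phi_{\rm soft}$ and $\phi_{\rm stiff}$ have the same derivatives up to order $k$ at $s=1/b$.

We have $|\log(1+\lambda_i(bs-1))|\le bs+1$. The players $\pm1/b$ add

$$-\frac{\eta b^2}2\log\big(1-(s-1/b)^2\big)$$

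to $\phi_{\rm stiff}$. This is at least $\frac\eta2(bs-1)^2$, and at $s=0$ it is at most $1$. So the inequalities (C.3) hold with $K=b$ and $C=\max\{2k+1,2/\eta\}$.

Let $b$ be the least power of two that is at least $80C^2L^2$, and take the largest $L$ with $Lb\le n$. Then $L=\Theta_k(n^{1/3})$ and $Z=O_k(n^{11/3})$, so Lemma C.1 applies for large $n$.

*The symmetry.* A string $\xi\in\{0,1\}^{L+r-1}$ permutes the goods by

$$(t,a)\mapsto(t,\ a\oplus\xi_t\cdots\xi_{t+r-1}).$$

Let $\mathcal G_j$ be the group of strings whose first $j$ bits vanish. We claim that the price $p^i$ posted in round $i$ is $\mathcal G_{ir}$-invariant.

The first price is uniform, by neutrality. Suppose the claim holds through round $i$. Then $p^1,\dots,p^i$ are all $\mathcal G_{ir}$-invariant, so every share in the layers $t>ir$ equals $1/b$. The responses so far therefore coincide with those of $M_{ir}$.

Any $\xi\in\mathcal G_{(i+1)r}$ fixes the goods in the layers $t\le ir$ and permutes the $h$-pairs. So it preserves $M_{ir}$, and it preserves the posted prices. It thus preserves the entire history, and by neutrality it preserves $p^{i+1}$.

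As long as $ir<L$, the claim gives $s_{L,a_L}=1/b$ at $p^i$. By Lemma C.1, at least $L/r=\Omega_k(n^{1/3}/\log n)$ rounds are needed. ∎

### C.4. Proof of Theorem 5.2

*The players.* Put $C=18$, $K=80C^2L^2$, $\tau=1/K$ and $B=33K^5$. Define $\phi$ on $[0,1]$ by

$$\phi(0)=\phi'(0)=0,\qquad\phi''(s)=(\tau+\chi(s))^{-2}.$$

For a soft good take $\chi(s)=s$. For a stiff good take a smooth, concave, nondecreasing $\chi\le2\tau$ with $\chi(s)=s$ on $[0,\tau]$.

The two functions agree on $[0,\tau]$. Moreover $0\le\phi_{\rm soft}(s)\le Ks$ and $\phi_{\rm stiff}(s)\ge K^2s^2/18$, so (C.3) holds. For both types,

$$\tfrac14\le\phi''\le K^2,\qquad0\le\phi'\le K^2,\qquad\phi'''\le0 .$$

We check that (C.2) comes from a player with convex demand. Write $s=s_{t,a}$. The negative gradient of (C.2) equals $\psi_1(s)/P_t$ for the good $(t,a)$ and $\psi_2(s)/P_t$ for the other goods of its layer, where

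$$\psi_1=B-(1-s)\phi',\qquad\psi_2=B+s\phi' .$$

We have $\psi_i\ge32K^5$ and $|\psi_i'|\le2K^2$. Since $\chi\ge s\chi'$,

$$\psi_1''=2\phi''-(1-s)\phi'''\ge\frac12,\qquad\psi_2''=\frac{2(\tau+\chi-s\chi')}{(\tau+\chi)^3}\ge\frac\tau4 .$$

Thus $\psi_i\psi_i''\ge2(\psi_i')^2$, which says that $1/\psi_i$ is concave. Its perspective $P_t/\psi_i(s)$ is positive and concave in $p$, so the reciprocal $\psi_i(s)/P_t$ is convex.

Similarly, $B\phi''\ge(\phi')^2$ shows that $E(p)=P_t\exp(-\phi(s)/B)$ is concave. It is also nondecreasing and homogeneous of degree one. Hence it is the unit expenditure function of the concave homogeneous utility $x\mapsto\inf_{p>0}\langle p,x\rangle/E(p)$. With budget $B$, this player contributes (C.2) up to a constant.

Let $b$ be the least power of two that is at least $10L^2K$, and take the largest $L$ with $Lb\le n$. Then $L=\Theta(n^{1/5})$ and $Z=O(n^3)$, so Lemma C.1 applies for large $n$.

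*The coupling.* Fix the random seed of the process, and draw the free bits of $\omega$ uniformly. Consider an auxiliary run in which round $i$ is answered by $M_{ir}$.

In this run $p^i$ depends only on $\omega_1,\dots,\omega_{ir-1}$. So for every $t>ir$, the label $a_t$ is uniform and independent of $p^i$. At most $K$ goods in a layer have share at least $\tau$. By a union bound, with probability at least $1-L^2K/b\ge9/10$,

$$s_{t,a_t}(p^i)<\tau\qquad\text{whenever }ir<t\le L .$$

On this event, the true market agrees with $M_{ir}$ in a neighborhood of $p^i$ for every $i<L/r$. By induction, the true run coincides with the auxiliary run in these rounds. Since $\tau<1/2$, Lemma C.1 shows that none of these prices is an $\epsilon$-equilibrium.

Averaging over the seed, we find a single $\omega$ for which the process needs at least $L/r=\Omega(n^{1/5}/\log n)$ rounds with probability at least $9/10$. ∎
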